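# A LOWER BOUND ON THE ROUNDING ERROR IN A LINEAR FUNCTIONAL OF A LEAST SQUARES SOLUTION FOR ALGORITHMS THAT ARE LINEAR IN THE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baboulin and Gratton determined the condition number $K$ of a linear functional $L^Tx$ of a least squares solution under componentwise perturbations. We show that, for some matrices, no algorithm that is linear in the right-hand side has first-order worst-case rounding error $O(Ku)$ for all right-hand sides and all $L$, even with exact preprocessing of the matrix. No such algorithm is therefore componentwise backward stable. In the model of arithmetic without a guard digit, this holds for an explicit $8\times7$ matrix with entries $0,\pm1$. In the standard model, it holds for a family of $12\times10$ matrices at every transcendental value of its parameter, and at all but finitely many values if the number of operations is bounded. On bounded data the error is at least of order $u\sqrt K$ along a sequence with $K\to0$, and the exponent $1/2$ is optimal. We also show that the linearity assumption cannot be removed.

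**Keywords:** linear least squares, componentwise perturbations, condition number, backward stability, iterative refinement, lower bound.

**AMS Subject Classification:** 65F20, 65F35, 65G50.

## 1. Introduction.

A condition number sets a target for algorithms. If rounding the data can change the result by $Ku$, where $u$ is the unit roundoff, then we would like the computation to commit an error of the same order. For square linear systems and componentwise perturbations, this target is met. Skeel [17] showed that Gaussian elimination with one step of refinement in working precision is componentwise backward stable to first order in $u$.

For the linear least squares problem (LLSP), the exact componentwise and mixed condition numbers of the solution $x$ were obtained in [7]. They were extended to every linear functional $L^Tx$ by Baboulin and Gratton [2]. The classical error analyses give weaker guarantees. Householder QR with row and column pivoting is row-wise backward stable [6], and the refinement schemes of [10] are normwise backward stable. Refinement in working precision gives a small componentwise backward error for the augmented system, but the two copies of $A$ in that system are perturbed differently [1, 4, 13], [14, Ch. 20]. The resulting bound misses a cancellation that is present in $K$. The stronger guarantees of [9] use extra precision.

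Related cancellations are known to separate condition numbers from their usual bounds, for symmetric systems [16] and for indefinite least squares [12]. Such a gap does not tell us whether another algorithm could reach the smaller quantity. Limitations of whole classes of algorithms in rounded arithmetic were studied by Miller [15] and, for the accurate evaluation of polynomials, by Demmel, Dumitriu and Holtz [8]. We know of no earlier result of this kind for the componentwise stability of the LLSP.

Our aim is to find how far the formula of [2] can be turned into an error bound. We consider all algorithms that treat $b$ linearly, with exact coefficients that may depend on $A$ in any way. This class contains the methods based on QR, the SVD, the normal or seminormal equations and the augmented system. Any pivoting or scaling determined by $A$, and any fixed number of refinement steps, is allowed. As in [8], rounding errors are independent quantities bounded by $u$. We study their worst effect to first order.

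We construct fixed matrices for which every such algorithm fails: there are functionals with relative condition number at most $3$ whose relative error is an arbitrarily large multiple of $u$. Without a guard digit, one more equation than unknowns is enough, and the lower bound does not depend on the length of the algorithm (Theorem 1). In the standard model we use two more equations than unknowns and a generic parameter, and the constant depends on the algorithm (Theorem 2). On these matrices, the best error bound by a power of $K$ on bounded data is of order $u\sqrt K$, which classical refinement attains (Proposition 1). In these lower bounds the functional varies with $b$, and we make no claim for $L=I$. Finally, Section 4 shows that one nonlinear refinement step attains $O(Ku)$ to first order, so that linearity is the cause of the loss.

## 2. Rounding errors of linear algorithms.

**2.1. The condition number.** Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $x=A^\dagger b$ and $r=b-Ax$. For $L\in\mathbb R^n$ we set
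$$c=(A^TA)^{-1}L,\qquad p=Ac=A^{\dagger T}L .$$
The derivative of $L^Tx$ in the direction $(\Delta A,\Delta b)$ is
$$r^T\Delta A\,c-p^T\Delta A\,x+p^T\Delta b. \tag{1}$$
Maximizing it over $|\Delta A|\le|A|$, $|\Delta b|\le|b|$ gives the case $k=1$ of [2, Theorem 3]:
$$K(L,b)=\sum_{i,j}|a_{ij}|\,|r_ic_j-p_ix_j|+\sum_i|p_i||b_i|. \tag{2}$$
The relative condition number is $K(L,b)/|L^Tx|$. It is always at least $2$, as we see by taking $\Delta A=-A$ and $\Delta b=b$. Note that $K$ is a seminorm in $b$.

If $L$ has $k$ columns and $\mathbb R^k$ has any norm, the condition number is $\max_{\|z\|_*=1}K(Lz,b)$. An error bound proportional to $K$ for all vectors $L$ therefore extends to all matrices $L$ and all norms, and we consider only vectors.

**2.2. Models of arithmetic and linear algorithms.** In the *standard model*, every operation satisfies $fl(a\circ a')=(a\circ a')(1+\delta)$ with $|\delta|\le u$. In the *weak model*, which describes arithmetic without a guard digit [14, §2.4], the rule for sums becomes
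$$fl(a\pm a')=a(1+\delta)\pm a'(1+\delta'),\qquad|\delta|,|\delta'|\le u .$$
The errors are otherwise arbitrary. Inputs, sign changes and comparisons are exact. Upper bounds in the weak model also hold in the standard model.

**Definition 1.** A *linear algorithm* for $A$ is a finite sequence of quantities that starts with $b_1,\dots,b_m$. Each later quantity is $v=\gamma v'$ or $v=v'\pm v''$, where $v',v''$ are earlier quantities and $\gamma$ is a real constant. In exact arithmetic, $n$ designated quantities equal $A^\dagger b$ for every $b$.

The sequence and its constants may depend on $A$ arbitrarily. Errors made in computing the constants, for instance in a factorization, are ignored. Including them could only increase the worst-case error.

Let $\hat x$ be the computed output. We define the first-order error
$$\sigma(L,b)=\lim_{u\to0}\frac1u\max_{\delta}|L^T(\hat x-x)| .$$
For a quantity $v$, let $h_v\in\mathbb R^n$ be the change in the output when $1$ is added to $v$ and everything else is exact. By linearity, $h_v$ does not depend on $b$. To first order, a rounding error $\delta_\nu$ adds $\delta_\nu f_\nu(b)$ to some quantity $v$. Here the linear form $f_\nu$ is the exact value of $v$ or, for a sum in the weak model, of a signed operand. Writing $h_\nu=h_v$, we obtain the usual adjoint expression
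$$\sigma(L,b)=\sum_\nu|f_\nu(b)|\,|L^Th_\nu| . \tag{3}$$

**Definition 2.** A linear algorithm is *stable* if there is a constant $C$ such that $\sigma(L,b)\le C\,K(L,b)$ for all $b$ and $L$.

This requirement is mild, since $C$ may depend on $A$ and on the algorithm. It follows from componentwise backward stability. Indeed, suppose that for each $b$ and all sufficiently small $u$, every possible $\hat x$ solves an LLSP with $|\Delta A|\le Cu|A|$ and $|\Delta b|\le Cu|b|$. Then (1) gives $\sigma\le CK$.

**2.3. What classical refinement attains.** The bound of [1, 4], applied to $L^Tx$, is
$$U=|p|^T(|A||x|+|b|)+|c|^T|A|^T|r| .$$
We also set $S=(|A||c|)^T(|A||x|)$. The first inequality below comes from the usual analysis of the corrected seminormal equations (see [3] for this method). The second inequality compares $U$ with $K$.

**Proposition 1.** *In both models, every $A$ of full column rank has a linear algorithm such that, for all $b$ and $L$,*
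$$\sigma\le(m+2)\,U\le(m+2)\big(K+\sqrt{2KS}\big).$$
*If $m=n$, this algorithm is stable.*

*Proof:* We compute $y=A^\dagger b$, then $g=A^T(b-Ay)$, and we return $y+(A^TA)^{-1}g$. The errors made in computing $y$ cancel to first order. Those made in applying $(A^TA)^{-1}$ are of second order, because $g=0$ in exact arithmetic.

The residual $b-Ay$ contributes at most $(n+1)|p|^T(|A||x|+|b|)$ to $\sigma$, and the product with $A^T$ at most $m|c|^T|A|^T|r|$. The final sum contributes at most $|L|^T|x|\le|p|^T|A||x|$, since $L=A^Tp$. Hence $\sigma\le(m+2)U$. If $m=n$, then $r=0$ and $U=K$.

For each $i$ we have
$$\sum_ja_{ij}(r_ic_j-p_ix_j)+p_ib_i=2r_ip_i ,$$
so $\sum_i|r_ip_i|\le K/2$. We now use $|s|+|t|\le|s-t|+2\sqrt{|st|}$, followed by the Cauchy–Schwarz inequality in $j$ and in $i$:
$$U-K\le2\sum_i\sqrt{|r_ip_i|}\sum_j|a_{ij}|\sqrt{|c_jx_j|}\le2\sqrt{K/2}\,\sqrt S .\qquad\square$$

In particular, this algorithm satisfies $\sigma=O(\sqrt K)$ when $A$ is fixed and $(b,L)$ is bounded.

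## 3. Lower bounds for linear algorithms.

Each term of (3) is the product of a linear form in $b$ and a linear form in $L$. The terms $r_ic_j-p_ix_j$ of (2) are differences of two such products. We first make all these differences small at once, which constrains every rounding error of a stable algorithm. We then show that no algorithm can satisfy all the constraints.

**3.1. Construction of the matrices.** Let $d\in\{3,4\}$, and let $M$ be a skew-symmetric $d\times d$ matrix of rank $2$ whose off-diagonal entries are nonzero. With $N=[\,I_{d-2}\ \ 0\,]\in\mathbb R^{(d-2)\times d}$, we set
$$A=\begin{pmatrix}M&I_d&0\\0&I_d&0\\N&0&I_{d-2}\\0&0&I_{d-2}\end{pmatrix}\in\mathbb R^{(4d-4)\times(3d-2)} . \tag{4}$$
Vectors are partitioned accordingly. The last two columns of $M$ are independent, so $M\xi=0$ and $N\xi=0$ imply $\xi=0$. Thus $A$ has full column rank.

For $\xi,\zeta\in\mathbb R^d$ we define
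$$b(\xi)=A(\xi,0,0)=(M\xi,0,N\xi,0),\qquad L(\zeta)=A^TA(0,\zeta,0)=(M^T\zeta,2\zeta,0).$$
For this right-hand side and this functional,
$$x=(\xi,0,0),\quad r=0,\quad c=(0,\zeta,0),\quad p=(\zeta,\zeta,0,0). \tag{5}$$

Given a linear algorithm for $A$, we associate with each rounding error two vectors $\ell_\nu,w_\nu\in\mathbb R^d$, defined by
$$f_\nu(b(\xi))=\ell_\nu^T\xi,\qquad L(\zeta)^Th_\nu=w_\nu^T\zeta .$$
We fix a basis $Z$ of $\ker M=\ker M^T$ whose vectors have Euclidean norm $\sqrt3$, and we set
$$\beta(\ell,w)=\sum_{j=1}^d|\ell_jw_j|+\sum_{\xi,\zeta\in Z}|\ell^T\xi|\,|w^T\zeta|,\qquad B=\sum_\nu\beta(\ell_\nu,w_\nu).$$

**3.2. Choice of well-conditioned functionals.** The following proposition reduces the problem to a lower bound on $B$.

**Proposition 2.** *Consider a linear algorithm for the matrix (4), in either model. For every $\eta\in(0,1]$ there exist $b$ and $L$, with norms bounded in terms of $M$ and $Z$ only, such that*
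$$|L^Tx|=12\eta^2,\qquad K(L,b)\le3\,|L^Tx|,\qquad\sigma(L,b)\ge\frac{B\,\eta}{d+4(d-2)^2}.$$

*Proof:* We use two kinds of test pairs $(b,L)$.

The tests of the first kind are $(b(e_j),L(e_j))$, $1\le j\le d$. By (2) and (5), they satisfy $K=2|m_{jj}|=0$ and $L^Tx=0$. By (3), they satisfy $\sigma=\sum_\nu|(\ell_\nu)_j(w_\nu)_j|$.

For $\xi,\zeta\in\ker M$, the test $T(\xi,\zeta)$ of the second kind is
$$b=b(\xi)+\eta(\zeta,-\zeta,0,0),\qquad L=(0,0,-N\xi)+\eta L(\zeta).$$
Using $M\xi=M^T\zeta=0$, we check that
$$x=(\xi,0,0),\quad r=(\eta\zeta,-\eta\zeta,0,0),\quad c=(\xi,\eta\zeta,-N\xi),\quad p=(\eta\zeta,\eta\zeta,0,-N\xi).$$
On the block $M$ we have $r_ic_j-p_ix_j=\eta\zeta_i\xi_j-\eta\zeta_i\xi_j=0$. Each block $I_d$ contributes $\eta^2\|\zeta\|_2^2$ to (2). The last two block rows contribute nothing, and $|p|^T|b|=2\eta^2\|\zeta\|_2^2$. Therefore
$$K=4\eta^2\|\zeta\|_2^2,\qquad L^Tx=0 .$$
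We use the tests $T(\xi,\zeta)$, $T(\xi,0)$ and $T(0,\zeta)$ with $\xi,\zeta\in Z$. All of them satisfy $K\le12\eta^2$.

Fix $\nu$ and $\xi,\zeta\in Z$. The terms of index $\nu$ in (3) for these three tests have the form
$$|(s_1+s_2)(t_1+t_2)|,\qquad|s_1t_1|,\qquad|s_2t_2|,$$
with $s_1=\ell_\nu^T\xi$ and $t_2=\eta\,w_\nu^T\zeta$. We apply $|X|\le|X+Y|+\sqrt{|XY|}$ to $X=s_1t_2$ and $Y=s_2t_1$. Since $XY=(s_1t_1)(s_2t_2)$, we get
$$\eta\,|\ell_\nu^T\xi|\,|w_\nu^T\zeta|\le|(s_1+s_2)(t_1+t_2)|+\tfrac32|s_1t_1|+\tfrac32|s_2t_2| .$$
Summing over $\nu,\xi,\zeta$ and adding the tests of the first kind gives
$$\eta B\le\big(d+4(d-2)^2\big)\max_{\rm tests}\sigma . \tag{6}$$

Take a test that attains the maximum. It remains to make $L^Tx$ nonzero. Let $j$ index an entry of largest modulus in the second block of $L$ or, for a test $T(\xi,0)$, in its third block. The expressions for $p$ show that
$$|L_j|=\sum_i|p_i||a_{ij}| ,$$
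and $|L_j|/\eta$ is bounded below by a positive constant depending only on $Z$. By (2), $K(L,Ae_j)=2|L_j|$.

We replace $b$ by $b\pm12\eta^2Ae_j/|L_j|$, which remains bounded. Then $|L^Tx|=12\eta^2$ and $K\le12\eta^2+24\eta^2$. Since $\sigma$ is convex in $b$, one of the two signs does not decrease it. $\square$

**3.3. Arithmetic without a guard digit.** We take $d=3$ and $Z=\{(1,1,1)\}$, and we let $M$ be the leading $3\times3$ block of
$$A_0=\begin{pmatrix}0&1&-1&1&0&0&0\\-1&0&1&0&1&0&0\\1&-1&0&0&0&1&0\\0&0&0&1&0&0&0\\0&0&0&0&1&0&0\\0&0&0&0&0&1&0\\1&0&0&0&0&0&1\\0&0&0&0&0&0&1\end{pmatrix}.$$

**Theorem 1.** *In the weak model, for every linear algorithm for $A_0$ and every $\eta\in(0,1]$, there exist $b$ and $L$, with norms bounded by an absolute constant, such that*
$$|L^Tx|=12\eta^2,\qquad K(L,b)\le3\,|L^Tx|,\qquad\sigma(L,b)\ge\frac{\eta}{42}\ge\frac{\sqrt{K(L,b)}}{252}.$$
*In particular, no linear algorithm for $A_0$ is stable in this model.*

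*Proof:* By Proposition 2, it is enough to prove $B\ge1/6$. For $\ell\in\mathbb R^3$, let
$$\psi(\ell)=\operatorname{median}(\ell_1,-\ell_2,0).$$
Then $\psi(\gamma\ell)=\gamma\psi(\ell)$ for every real $\gamma$. The function $\psi$ vanishes on the canonical vectors and equals $1$ on the third row of $M$. Moreover,
$$|\psi(\ell)|\le|\ell_1|,\qquad|\psi(\ell)|\le|\ell_2|,\qquad|\psi(\ell)-\ell_1|\le|\ell_1+\ell_2| . \tag{7}$$

For each quantity $v$, write its exact value on the input $b(\xi)$ as $\ell_v^T\xi$, and write $L(\zeta)^Th_v=w_v^T\zeta$. We run the algorithm in exact arithmetic on the input $\bar b_i=\psi(\ell_{b_i})$, with one modification. To each sum $v=v'\pm v''$ we add
$$\epsilon_v=\psi(\ell_v)-\big(\psi(\ell_{v'})\pm\psi(\ell_{v''})\big).$$
By induction, every quantity $v$ then takes the value $\psi(\ell_v)$. By (5), the vector $\ell_v$ of an output is canonical or zero. The modified run therefore returns $0$, that is,
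$$A_0^\dagger\bar b+\sum_v\epsilon_vh_v=0 . \tag{8}$$
We multiply (8) by $L(e_3)^T$. By (5), $L(e_3)^TA_0^\dagger\bar b=\bar b_3+\bar b_6=1$. Hence
$$1\le\sum_v|(w_v)_3|\,|\epsilon_v| . \tag{9}$$

Fix a sum $v$ and write $w=w_v$. Let $\lambda(\ell)$ be any of the three forms $\ell_1$, $\ell_2$, $\ell_1+\ell_2$. By (7), $\psi$ differs from a linear function by at most $|\lambda|$, so
$$|\epsilon_v|\le2\big(|\lambda(\ell_{v'})|+|\lambda(\ell_{v''})|\big).$$
One of $|w_1|$, $|w_2|$, $|w_1+w_2+w_3|$ is at least $|w_3|/3$. We choose the first, second or third form accordingly. In each case
$$|w_3|\,|\lambda(\ell)|\le3\beta(\ell,w)\qquad\text{for all }\ell ,$$
where in the third case we use $|\ell_1+\ell_2|\le|\ell_3|+|\ell_1+\ell_2+\ell_3|$. Thus
$$|w_3|\,|\epsilon_v|\le6\big(\beta(\ell_{v'},w)+\beta(\ell_{v''},w)\big).$$
The two terms in parentheses are the contributions to $B$ of the two rounding errors of this sum. Hence (9) gives $1\le6B$. $\square$

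The next result shows that a large loss persists when the zeros of $A_0$ and the singularity of $M$ are destroyed.

**Corollary 1.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $\|A-A_0\|_2\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, and a linear algorithm for $A$ satisfies $\sigma\le CK$ for all $b$ and $L$ in the weak model, then $C\ge C_0\,\varepsilon^{-1/2}$.*

*Proof:* We keep the vectors $b(\xi)$, $L(\zeta)$ and the tests constructed for $A_0$, with $\eta=\sqrt\varepsilon$. The expression (2) is Lipschitz in $A$ near $A_0$, uniformly for bounded $(b,L)$. All tests therefore satisfy $K=O(\varepsilon)$.

Inequality (6) uses only the form of (3), so it remains valid. In (8), $A_0^\dagger$ is replaced by $A^\dagger=A_0^\dagger+O(\varepsilon)$, and the right-hand side becomes $O(\varepsilon)$ because $\psi$ is Lipschitz. Hence $6B\ge1-O(\varepsilon)$. For small $\varepsilon_0$, some test then has $\sigma\ge\sqrt\varepsilon/84$. $\square$

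**3.4. The standard model.** In the standard model, the error of a sum is proportional to its result, and the preceding proof does not apply. We use the errors made in multiplications instead.

We take $d=4$ and
$$m_{ij}=\alpha_i-\alpha_j,\qquad(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(0,1,2,\alpha),\qquad\alpha\notin\{0,1,2\}.$$
We denote by $A(\alpha)$ the resulting $12\times10$ matrix (4).

**Lemma 1.** *If $\beta(\ell,w)=0$, then $w\ell^T$ is a multiple of $Me_je_j^T$ or of $e_je_j^TM$ for some $j$.*

*Proof:* We may assume that $\ell$ and $w$ are nonzero. The second sum in $\beta$ vanishes, so one of them is orthogonal to $\ker M$ and belongs to the range of $M$. Suppose that it is $w$. Then $w_i=s+t\alpha_i$ for some $s,t$, so $w$ has at most one zero entry.

The first sum in $\beta$ also vanishes, so $\ell$ and $w$ have disjoint supports. Hence $\ell$ is a multiple of some $e_j$, and $w_j=0$. This gives $w_i=t(\alpha_i-\alpha_j)$, that is, $w=tMe_j$. The other case follows in the same way from $M^T=-M$. $\square$

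**Theorem 2.** *In the standard model, consider the following property of a linear algorithm for $A(\alpha)$. There is $C_1>0$ such that, for every $\eta\in(0,1]$, some $b$ and $L$ with norms bounded independently of $\eta$ satisfy*
$$|L^Tx|=12\eta^2,\qquad K(L,b)\le3\,|L^Tx|,\qquad\sigma(L,b)\ge C_1\eta\ge\frac{C_1}{6}\sqrt{K(L,b)} .$$

*(a) If $\alpha$ is transcendental, every linear algorithm for $A(\alpha)$ has this property.*

*(b) For every integer $q$ there is a finite set $E_q$ such that, if $\alpha\notin E_q$, every linear algorithm for $A(\alpha)$ with at most $q$ operations has this property.*

*An algorithm with this property is not stable.*

*Proof:* By Proposition 2, the property holds with $C_1=B/20$ whenever $B>0$.

(a) Suppose that $B=0$. We index the constants $\gamma_\nu$ of the algorithm by the rounding errors of the corresponding multiplications. The matrix computed by the algorithm is a polynomial $P(\gamma)$ with integer coefficients, with one variable for each multiplication. We have
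$$P(\gamma)=A(\alpha)^\dagger,\qquad\gamma_\nu\frac{\partial P}{\partial\gamma_\nu}(\gamma)\,b=f_\nu(b)\,h_\nu .$$

Since $\alpha$ is transcendental, the field $\mathbb Q(\alpha,\gamma)$ has a derivation $D$ with $D\alpha=1$. To construct it, we complete $\alpha$ to a transcendence basis and take $\partial/\partial\alpha$, which extends to algebraic extensions in characteristic zero.

The entries of $A(\alpha)^\dagger$ are rational functions of $\alpha$ over $\mathbb Q$, so $D$ acts on them as $d/d\alpha$. Put $\theta_\nu=D\gamma_\nu/\gamma_\nu$, with $\theta_\nu=0$ if $\gamma_\nu=0$. Applying $D$ to $P(\gamma)=A(\alpha)^\dagger$, we obtain
$$\frac{dA^\dagger}{d\alpha}\,b=\sum_\nu\theta_\nu f_\nu(b)\,h_\nu\qquad\text{for all }b,$$
where the sum runs over the multiplications.

We take $b=b(\xi)$ and multiply by $L(\zeta)^T$. By (1) and (5), the left-hand side becomes $-\zeta^T\dot M\xi$, where $\dot M=dM/d\alpha$. Hence
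$$-\dot M=\sum_\nu\theta_\nu w_\nu\ell_\nu^T .$$
By Lemma 1, there are real numbers $\lambda_i,\mu_j$ such that $\dot m_{ij}=(\lambda_i+\mu_j)m_{ij}$ for all $i,j$. The entries $(1,3)$ and $(2,3)$ give $\lambda_1=\lambda_2$. The entries $(1,4)$ and $(2,4)$ then give $1/\alpha=1/(\alpha-1)$, which is impossible.

(b) Apart from the values of the constants, there are finitely many programs with at most $q$ operations. For each of them, the conditions $A^TA\,P(\gamma)=A^T$ and $B=0$ are polynomial equations in $(\alpha,\gamma)$. Indeed, the condition $B=0$ does not depend on the basis of $\ker M$, and we may use $(1,-2,1,0)$ and $(\alpha-1,-\alpha,0,1)$.

By the Tarski–Seidenberg theorem [5], the values of $\alpha$ for which one of these systems has a real solution form a finite union of points and intervals. By (a), this set contains no transcendental number. It is therefore finite. $\square$

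Part (b) shows that any method whose number of operations on $b$ is bounded in terms of $m$ and $n$, and which is linear in $b$, fails on some integer matrix.

**3.5. Consequences and scope.** In both theorems, $K$ is positive and tends to $0$ with $\eta$. For these matrices and algorithms, no bound $\sigma=O(K^\theta)$ with $\theta>1/2$ holds on all bounded sets of pairs $(b,L)$. Proposition 1 gives $\theta=1/2$, so this exponent is optimal.

**Corollary 2.** *In the weak model, for $m\ge n\ge7$, every $m\times n$ matrix of full column rank has a stable linear algorithm if and only if $m=n$. In the standard model, for $n\ge10$ and $m\ge n+2$, some such matrix has no stable linear algorithm.*

*Proof:* The square case is in Proposition 1. Otherwise, we take $A=A_0$, or $A=A(\alpha)$ with $\alpha$ transcendental, and we append zero rows to $\operatorname{diag}(A,I)$ to reach the required size. Setting the additional inputs to zero and discarding the additional outputs turns a linear algorithm for this matrix into one for $A$. Extending $b$ and $L$ by zeros changes neither $\sigma$ nor $K$. $\square$

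**Remark 1.** The theorems also apply to nonlinear methods that end with an ordinary refinement step. Suppose that $y=x+O(u)$ is obtained in any way and that $g=A^T(b-Ay)$ is evaluated by a program that is linear in $(b,y)$. Suppose also that the correction is $(A^TA)^{-1}\hat g+O(u^2)$. Then
$$\hat x-x=(A^TA)^{-1}(\hat g-g)+\Delta\,x+O(u^2),$$
where the diagonal matrix $\Delta$ contains the errors of the final sums. To first order, this does not depend on how $y$ and the correction were obtained. It equals the error of the linear algorithm that obtains both by matrix-vector products.

**Remark 2.** The general functionals of [2] are essential here. With exact preprocessing, the product $A^\dagger b$ satisfies $\sigma(e_j,b)\le m(|A^\dagger||b|)_j\le mK(e_j,b)$. Each component of $x$ can thus be computed as accurately as its conditioning allows. What fails is the correlation between the errors in different components that backward stability requires.

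**Remark 3.** Our lower bounds concern the two models of Section 2.2. They show that no error analysis within these models can prove stability. They do not apply to residuals computed in extra precision [9], or to error-free transformations that use the binary representation of numbers.

## 4. The linearity assumption cannot be removed.

**4.1. A nonlinear evaluation of the residual.** We evaluate $g=A^T(b-Ay)$ so that the rounding errors correspond to a single perturbation of $A$. We write the vector $(y_jg_j)$ as the divergence of a nonnegative flow, and we eliminate the nodes of this flow one at a time. The use of nonnegative quantities to control the errors of an elimination is familiar from [11].

For a nonnegative array $F=(F_{jl})_{0\le j,l\le n}$, we set
$$\operatorname{div}F=\sum_{j,l}F_{jl}(e_j-e_l)\in\mathbb R^n,\qquad\text{with }e_0=0 .$$

We *match* two lists of nonnegative numbers by the north-west corner rule for transportation problems. While both lists contain a positive entry, we take one from each, say $s\ge t$. We record the *amount* $t$ for this pair, and we replace $s$ by $\max(0,fl(s-t))$ and $t$ by $0$. The entries left at the end are the *remainders*. They are all zero in at least one of the lists.

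The evaluation has four steps.

1. For each row $i$, compute $t_{ij}=fl(a_{ij}y_j)$. Match the positive $t_{ij}$ with the moduli of the negative $t_{il}$. Store the amounts in $F^{(i)}_{jl}$, and the remainders in $F^{(i)}_{j0}$ and $F^{(i)}_{0l}$ respectively. Compute $\hat s_i=fl(\sum_jF^{(i)}_{j0}-\sum_lF^{(i)}_{0l})$ and $\hat r_i=fl(b_i-\hat s_i)$.
2. Compute $F=\sum_{\hat r_i>0}\hat r_iF^{(i)}+\sum_{\hat r_i<0}|\hat r_i|F^{(i)T}$.
3. For $v=1,\dots,n$, match $(F_{jv})_{j\ne v}$ with $(F_{vl})_{l\ne v}$ and replace these entries by the remainders. Add each amount $\phi_{jl}$ with $j\ne l$ to $F_{jl}$.
4. If $y_j\ne0$, return $\hat g_j=fl((\operatorname{div}F)_j/y_j)$. Otherwise return $\hat g_j=fl(\sum_ia_{ij}\hat r_i)$.

Each $F^{(i)}$ has at most $n$ nonzero entries, so the cost is $O(mn)$ operations and comparisons.

**4.2. Error analysis.** We write $\langle k\rangle$ for any number between $(1-u)^k$ and $(1-u)^{-k}$, and we set $\tau=2m+11n^2$.

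**Proposition 3.** *In both models, with $u\le1/4$, we have $\hat g=D\tilde A^T(\tilde b-\tilde Ay)$, where $\tilde a_{ij}=a_{ij}\langle\tau\rangle$, $\tilde b_i=b_i\langle\tau\rangle$, and $D$ is diagonal with entries $\langle n\rangle$.*

*Proof:* In one step of a matching, the amount plus the new value of $s$ equals $s(1+\theta)$ with $|\theta|\le2u$, which is $s\langle3\rangle$. Each list has at most $n$ entries. Therefore the amounts and the remainder of any entry add up to its initial value times $\langle3n\rangle$.

After pass $v$ of Step 3, row $v$ or column $v$ of $F$ is zero, and later passes preserve this. Step 4 therefore adds numbers of one sign. For $y_j\ne0$ we get $\hat g_j=\langle n\rangle(\operatorname{div}F^{\rm final})_j/y_j$.

Let $F$ and $G$ be the arrays before and after pass $v$, and let $G'$ be any array with $G'_{jl}=G_{jl}\langle k\rangle$. For distinct $j,l\ne v$ we have $G'_{jl}=(F_{jl}+\phi_{jl})\mu_{jl}$ with $\mu_{jl}=\langle k+1\rangle$. We put $\mu_{jj}=1$ and define
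$$F'_{jl}=F_{jl}\mu_{jl},\qquad F'_{jv}=G'_{jv}+\sum_l\phi_{jl}\mu_{jl},\qquad F'_{vl}=G'_{vl}+\sum_j\phi_{jl}\mu_{jl}.$$
Since $(e_j-e_v)+(e_v-e_l)=e_j-e_l$, we have $\operatorname{div}F'=\operatorname{div}G'$. By the first paragraph, each entry of $F'$ equals the corresponding entry of $F$ times $\langle k+3n+1\rangle$.

We apply this to the passes in reverse order, and we include the errors of Step 2. With $k_0=m+n(3n+1)$, we obtain
$$\operatorname{div}F^{\rm final}=\sum_i\hat r_i\operatorname{div}\tilde F^{(i)},\qquad\tilde F^{(i)}_{jl}=F^{(i)}_{jl}\langle k_0\rangle .$$

For $y_j\ne0$, we set $a'_{ij}=(\operatorname{div}\tilde F^{(i)})_j/y_j$. This divergence is a sum of terms of one sign, so $a'_{ij}=a_{ij}\langle k_0+3n+1\rangle$. For $y_j=0$, we let $a'_{ij}=a_{ij}\langle m\rangle$ absorb the errors of the inner product in Step 4. Then $\hat g=DA'^T\hat r$.

Finally, $(A'y)_i=\sum_j\tilde F^{(i)}_{j0}-\sum_l\tilde F^{(i)}_{0l}$, and one of these two sums is zero. Hence $\hat s_i=(A'y)_i\langle k_0+n\rangle$, and we can write
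$$\hat r_i=b'_i-\lambda_i^2(A'y)_i,\qquad b'_i=b_i\langle1\rangle,\qquad\lambda_i=\langle(k_0+n+1)/2\rangle .$$
We set $\tilde a_{ij}=\lambda_ia'_{ij}$ and $\tilde b_i=b'_i/\lambda_i$. Then $(\tilde b-\tilde Ay)_i=\hat r_i/\lambda_i$, so $\tilde A^T(\tilde b-\tilde Ay)=A'^T\hat r$. The bounds follow from $k_0+3n+1+(k_0+n+1)/2\le\tau$. $\square$

**Corollary 3.** *Fix $A$ of full column rank and $b$. Let $y=x+O(u)$, let $\hat g$ be computed as above, and let $\hat x=fl(y+\hat z)$ with $\hat z=(A^TA)^{-1}\hat g+O(u^2)$. Then, in both models and for every $L$,*
$$|L^T(\hat x-x)|\le(\tau+1)\,K(L,b)\,u+O(u^2).$$

*Proof:* Let $\tilde x=\tilde A^\dagger\tilde b$. By Proposition 3, $\hat g=O(u)$ and
$$\tilde x-y=(\tilde A^T\tilde A)^{-1}D^{-1}\hat g=\hat z+O(u^2).$$
Thus $\hat x=(I+\Delta)\tilde x+O(u^2)$, with $\Delta$ diagonal and $|\Delta|\le uI$. The vector $(I+\Delta)\tilde x$ solves the LLSP with data $\tilde A(I+\Delta)^{-1}$ and $\tilde b$. We conclude with (1) and (2). $\square$

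The assumptions on $y$ and $\hat z$ hold when both are obtained from a computed QR factorization of $A$. The constant in the $O(u^2)$ term depends on the data.

## 5. Conclusion.

For square systems, a linear algorithm attains the componentwise condition number of every functional $L^Tx$ to first order. We have shown that this fails for least squares, even with exact preprocessing of the matrix. On the matrices constructed here, the best power of the condition number of [2] that bounds the first-order error of a linear algorithm on bounded data is its square root. One nonlinear refinement step recovers the condition number itself. Without a guard digit, the failure occurs for all $m>n\ge7$. In the standard model, we proved it for $n\ge10$ and $m\ge n+2$, and the case $m=n+1$ remains open.
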